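\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf The latent dimension needed to emulate Gaussian and Brown--Resnick fields with the XVAE decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The XVAE of Zhang, Ma, Wikle and Huser emulates a spatial field at $n$ sites by mixing $K$ latent variables with nonnegative weights and multiplying by independent Fr\'echet noise. We determine, up to logarithmic factors, how accurate such a decoder can be. The target is a stationary Gaussian or Brown--Resnick field of Mat\'ern-type smoothness $\nu$ on a regular grid in $[0,1]^d$, and $n$ exceeds $K$ by at least a fixed power of $\log K$. Over all weights, all marginal transformations and all joint laws of the latent variables, the smallest Kolmogorov error is $K^{-\min(\nu,2)/d}$. In the plane, therefore, no amount of smoothness improves on the rate $1/K$. The lower bound is witnessed by the probability of a threshold exceedance in a region. For planar Brown--Resnick fields with $\nu<1$, independent positive-stable variables with freely chosen weights attain the optimal rate $K^{-\nu/2}$. The same emulator matches the pairwise tail dependence measures and the averaged radius of exceedances within order $(\log n/K)^{1/2}$, so these diagnostics can greatly understate its error. Finally, for Brown--Resnick targets, a max-affine decoder attains $K^{-\nu/d-1/2}$ up to powers of $\log n$.
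\end{abstract}

\section{Introduction}
Emulators of spatial extremes are used to estimate probabilities that involve many sites at once, such as the chance that the sea temperature passes a critical level somewhere in a region. Zhang et al.\ (2023) proposed the XVAE for this purpose. It is a variational autoencoder whose decoder extends the models of Reich and Shaby (2012) and Bopp et al.\ (2021). Much of its appeal lies in dimension reduction: their Red Sea analysis represents $n=16{,}703$ sites by $K=243$ latent variables.

Several improvements have been suggested. Zhang et al.\ (2023) regard the independence of the latent variables as a major drawback, and they propose to learn the radii of the basis functions. Ma et al.\ (2025) learn all the weights and change the noise distribution. This raises the question of how much such changes can gain for a given $K$. Bounds for approximating sample paths do not answer it, because an emulator only has to reproduce a distribution.

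We make three contributions, for Gaussian and Brown--Resnick targets of smoothness $\nu$ on a sufficiently fine regular grid in $[0,1]^d$. Rates in this paragraph omit logarithmic factors. First, and mainly, we prove that the best Kolmogorov error is $K^{-\min(\nu,2)/d}$ when the prior, the weights and the margins are all unrestricted. The lower bound extends to certain decoders with a data-dependent stability parameter, and to the max-stable limits of models with other noise laws. Second, for rough Brown--Resnick fields, we show that independent positive-stable priors already attain this rate, and that the tail diagnostics of Zhang et al.\ (2023) can converge polynomially faster than the error itself. Third, for Brown--Resnick fields of every smoothness, we give a different decoder with a polynomially smaller error. The obstruction thus comes from the form of the XVAE decoder.

Section~\ref{sec:background} defines the targets and the decoders and reviews earlier work. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in Appendix~\ref{sec:proofs}.

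\section{Background}\label{sec:background}
Let $\cS=[0,1]^d$, and let $s_1,\dots,s_n$ be the centers of the $n=m^d$ cubes of side $1/m$ that tile $\cS$. We identify a site with its index. The positive constants $c,C,C_0,\dots$ depend only on $d$ and on the law of the target, and $c,C$ may change from line to line.

\subsection{Target processes}
Fix $\nu>0$ and put $\beta=\min(\nu,2)$. Let $f$ be an even function on $\R^d$ with
\begin{equation}\label{eq:spec}
\begin{gathered}
f(\xi)\ge c(1+|\xi|)^{-2\nu-d}\ \text{ for all }\xi,\qquad
f(\xi)\le C|\xi|^{-2\nu-d}\ \text{ for }|\xi|\ge1,\\
\int_{|\xi|\le1}|\xi|^2f(\xi)\,d\xi<\infty .
\end{gathered}
\end{equation}
Let $G$ be a continuous centered Gaussian field with variogram
$\E\{G(s)-G(t)\}^2=\int|e^{i\xi\cdot s}-e^{i\xi\cdot t}|^2f(\xi)\,d\xi$.
This covers Mat\'ern models of any smoothness $\nu$, and the power variograms $|s-t|^{2\nu}$ with $\nu<1$. The target $T$ is one of the following.
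\begin{itemize}
\item[(G)] The function $f$ is integrable, $G$ is stationary with spectral density $f$, and $T=G$. We put $V=G$.
\item[(BR)] We have $G(0)=0$, $V=G-\frac12\Var G$ and $T=\max_i(U_i+V_i)$. Here $\{U_i\}$ is a Poisson process with intensity $e^{-u}du$, and the $V_i$ are independent copies of $V$.
\end{itemize}
The first target is asymptotically independent. The second is the asymptotically dependent Brown--Resnick field on the Gumbel scale, which is stationary (Kabluchko et al., 2009). Its distribution function at the sites is $\exp\{-\Psi(y)\}$, where $y_j=e^{-x_j}$ and
\begin{equation}\label{eq:Psi}
\Psi(y)=\E\max_j y_je^{V(s_j)}\ \ge\ \max_jy_j .
\end{equation}
We measure the error of an emulator $X=(X_1,\dots,X_n)$ by the Kolmogorov distance
\[
\rho(X)=\sup_{x\in\R^n}\bigl|\Pr\{X_j\le x_j\text{ for all }j\}-\Pr\{T(s_j)\le x_j\text{ for all }j\}\bigr|.
\]
This is the largest error in the probability that a spatially varying threshold is exceeded somewhere.

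\subsection{The XVAE decoder}
The observation model of Zhang et al.\ (2023) is
\begin{equation}\label{eq:xvae}
X_j=\epsilon_j\Bigl(\sum_{k=1}^K\omega_{kj}^{1/\alpha}Z_k\Bigr)^{\alpha_0}.
\end{equation}
The $\omega_{kj}$ are values of compactly supported radial basis functions, and the $Z_k$ are independent exponentially tilted positive-stable variables of index $\alpha$. The Fr\'echet noise can be written as $\epsilon_j=\tau E_j^{-\alpha_0}$, with independent standard exponential variables $E_j$.

We study a much larger class. Let $\cX_K$ consist of all vectors
\begin{equation}\label{eq:class}
X_j=g_j\Bigl(E_j^{-1}\sum_{k=1}^Kw_{kj}Z_k\Bigr),\qquad j=1,\dots,n,
\end{equation}
where
\begin{itemize}
\item $Z$ is independent of $(E_j)$ and has an \emph{arbitrary} law on $(0,\infty)^K$;
\item each $w_j=(w_{1j},\dots,w_{Kj})$ is a nonzero vector with nonnegative entries;
\item each $g_j:(0,\infty)\to\R$ is an increasing bijection.
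\end{itemize}
After transformation to the scale of the target, \eqref{eq:xvae} belongs to $\cX_K$ for every choice of knots, radii and parameters. So do its versions with learned weights, with dependent latent variables, or with $Z$ drawn from an encoder with positive outputs.

\subsection{Earlier approximation results}
Foug\`eres et al.\ (2013) showed that finite max-linear models and logistic mixtures are dense among multivariate max-stable laws. Falk and Zott (2017) proved mean-square consistency of a max-linear interpolation whose coefficients are dependent. Hashorva (2025) gave upper bounds on the Kolmogorov distance between two given max-stable laws. Boulin and B\"ucher (2026) study dimension reduction for extremes by linear factor models with dependent factors, which are not of the form \eqref{eq:class}. Biroli et al.\ (2026) relate the capacity of variational autoencoders to mutual information. We know of no earlier rate in $K$, from above or below, for the class $\cX_K$ and these targets.

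The closest lower bound comes from numerical optimal control. Gaubert et al.\ (2011) showed that approximating a smooth, strictly semiconvex function from below by a maximum of $K$ paraboloids of fixed curvature incurs an error of order $K^{-2/d}$. That result concerns one function and one dictionary. Ours concerns distributions, and it allows arbitrary weights, an arbitrary prior and noise that may imitate small-scale variation. Our upper bound does use the max-plus projection from that literature (Fleming and McEneaney, 2000; Akian et al., 2008).

\section{Main results}\label{sec:results}
Fix a sufficiently large constant $C_*$. Call an integer $D$ \emph{admissible} if
\[
D\ge C_*\qquad\text{and}\qquad n\ge C_*D(\log D)^{4d/\beta},
\]
and write $\varepsilon_D=D^{-\beta/d}(\log D)^{-1/2}$. Some restriction of this kind is needed, since the infimum of $\rho$ over $\cX_K$ is zero when $K\ge n$.

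\subsection{The optimal error}
\begin{theorem}\label{thm:main}
Let $T$ be of type (G) or (BR), and let $K$ be admissible. Then
\[
cK^{-\beta/d}(\log K)^{-1/2}\ \le\ \inf_{X\in\cX_K}\rho(X)\ \le\ CK^{-\beta/d}\log K .
\]
The upper bound is achieved with Gaussian radial basis functions and a dependent prior. For the lower bound, each $X\in\cX_K$ admits a level $x$ and a set of sites $A$ with
\begin{equation}\label{eq:witness}
\Bigl|\Pr\bigl\{\max_{j\in A}X_j>x\bigr\}-\Pr\bigl\{\max_{j\in A}T(s_j)>x\bigr\}\Bigr|\ge c\,\varepsilon_K .
\end{equation}
In case (BR), for every $x\ge0$ there is a set $A$ for which the left side of \eqref{eq:witness} is at least $ce^{-x}\varepsilon_K$.
\end{theorem}

The proof is in Section~\ref{sec:proofmain}. Up to logarithms, accuracy $\varepsilon$ on a fine grid takes $\varepsilon^{-d/\beta}$ latent variables. In the plane this is $\varepsilon^{-4}$ for the exponential covariance. It is $\varepsilon^{-1}$ for every $\nu\ge2$, including the value $\nu=5/2$ in the simulations of Zhang et al.\ (2023). Brown--Resnick exceedance probabilities are of order $e^{-x}$, so the last assertion gives a relative error that persists arbitrarily far into the tail.

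The lower bound rests on the identity
\begin{equation}\label{eq:laplace}
\Pr\bigl\{\max_{j\in A}X_j\le x\bigr\}=\E\exp\Bigl(-Z\cdot\sum_{j\in A}y_jw_j\Bigr),\qquad y_j=1/g_j^{-1}(x).
\end{equation}
The decoder sees a region only through $K$ additive quantities. We find a set $A$, whose part away from the boundary consists of at most $3K$ small clusters, that dominates a finely spread set $B$ in all $K$ quantities. Whatever the prior, the emulator then makes an exceedance at least as likely on $A$ as on $B$. The target orders the two sets the other way, because it sometimes exceeds the level only in a gap between the clusters.

The argument also covers two variants outside $\cX_K$.

\begin{proposition}\label{prop:variants}
Let $T$ be of type (G) or (BR). In each case below, $\rho(X)\ge c\,\varepsilon_D$ provided that $D$ is admissible.
\begin{itemize}
\item[(a)] The vector $X$ is given by \eqref{eq:class} with $w_{kj}=\omega_{kj}^{1/\alpha(Z)}$, where $\alpha(\cdot)\in[\alpha_-,1]$ is measurable, $\omega_{kj}\in\{0\}\cup[\omega_-,1]$, and $\alpha_-,\omega_->0$. Here $D=K\lceil\alpha_-^{-1}\log_2(2/\omega_-)\rceil$.
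\item[(b)] We have $X_j=g_j(X_j')$, where $X'$ is a positive vector with
\[
\Pr(X'\le x)=\exp\Bigl(-\sum_{k=1}^K\E\max_j a_{kj}\epsilon_j/x_j\Bigr),
\]
the $a_{kj}$ are nonnegative, and the $\epsilon_j$ are i.i.d., positive and integrable. Here $D=K(1+\lfloor\log_2n\rfloor)$.
\end{itemize}
\end{proposition}

Part (a) allows $\alpha$ to be the output of a decoder network, as it is in the XVAE. Part (b) concerns the tails of the model $\epsilon_j\sum_k\omega_{kj}Z_k$ of Ma et al.\ (2025), which has log-Laplace noise. Suppose that every site is reached by an untilted knot and that the noise has a finite moment of order above $\alpha$. By the multivariate Breiman lemma (Basrak et al., 2002, Proposition A.1), the max-stable limit of that model then has the form in (b), up to its margins.

\subsection{Independent priors and the validation framework}
Zhang et al.\ (2023) assess tail dependence through $\chi_{ij}(u)$, the probability that site $j$ exceeds its $u$-quantile given that site $i$ does. They also use the averaged radius of exceedances. For $d=2$ and reference site $i$, its population value is $\mathrm{ARE}(u)=\{\sum_j\chi_{ij}(u)/(\pi n)\}^{1/2}$.

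\begin{theorem}\label{thm:indep}
Let $T$ be of type (BR) with $2\beta\le d$, and let $C_*\le K\le n$. There is an $X\in\cX_K$ with independent untilted positive-stable latent variables and exact Gumbel margins such that
\[
\rho(X)\le CK^{-\beta/d}(\log K)^{5/2},\qquad
\sup_{i,j,u}\bigl|\chi^X_{ij}(u)-\chi^T_{ij}(u)\bigr|\le C\Bigl(\frac{\log n}{K}\Bigr)^{1/2}.
\]
For $d=2$, the second bound also holds for the error in $\mathrm{ARE}(u)$, uniformly in $u$ and in the reference site.
\end{theorem}

The proof is in Section~\ref{sec:proofindep}. The basis functions there are sampled storm profiles, which are neither radial nor local.

Consider a planar Brown--Resnick field with $\nu<1$ and an admissible $K$. Once the weights are free, dependent priors and exponential tilting can improve $\rho$ by at most a logarithmic factor. Moreover, if $n$ is polynomial in $K$, this emulator has exact margins and diagnostic errors at most $K^{-1/2+o(1)}$. Yet by \eqref{eq:witness}, it misstates a regional exceedance probability by $K^{-\nu/2+o(1)}$.

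\subsection{A decoder outside the class}
\begin{proposition}\label{prop:escape}
Let $T$ be of type (BR), and let $C_*\le K\le n$. There are integers $J,r$ with $J(r+1)\le K$, vectors $a_j\in\R^r$ with $|a_j|\le C$, and jointly distributed latent variables $(Z_{i0},Z_i)\in\R\times\R^r$, $i\le J$, such that
\[
X_j=\max_{i\le J}(Z_{i0}+a_j\cdot Z_i)-|a_j|^2/2
\]
satisfies $\rho(X)\le CK^{-\nu/d-1/2}(\log n)^{2+2\nu/d}$.
\end{proposition}

The proof, in Section~\ref{sec:proofescape}, combines kriging with a random projection. These tools are standard, and the interest lies in the comparison with Theorem~\ref{thm:main}. Take $d=2$, $\nu=1/2$ and a fine grid of size polynomial in $1/\varepsilon$. Up to logarithms, accuracy $\varepsilon$ then requires $\varepsilon^{-4}$ latent variables in $\cX_K$, whereas $\varepsilon^{-4/3}$ suffice for this decoder.

\section{Concluding remarks}\label{sec:conclusion}
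For the targets considered here, no choice of prior, weights or margins moves the XVAE decoder past the exponent $\min(\nu,2)/d$. The proof also suggests a diagnostic that pairwise summaries cannot replace: compare exceedance probabilities over clustered and over dispersed sets of sites.

The results concern approximation and say nothing about training. The constants are not explicit, so we draw no numerical conclusion about the Red Sea analysis. A factor $(\log K)^{3/2}$ remains between the bounds in Theorem~\ref{thm:main}. We have not determined the best rate for independent priors when $2\beta>d$, and we do not claim that Proposition~\ref{prop:escape} is optimal.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Adler, R.~J. and Taylor, J.~E. (2007). \emph{Random Fields and Geometry}. Springer.

Akian, M., Gaubert, S. and Lakhoua, A. (2008). The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. \emph{SIAM J. Control Optim.} 47, 817--848.

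Basrak, B., Davis, R.~A. and Mikosch, T. (2002). Regular variation of GARCH processes. \emph{Stochastic Process. Appl.} 99, 95--115.

Biroli, M., Welling, M. and Vitelli, V. (2026). Discovering and decoding latent mean-field structure with variational autoencoders. arXiv:2606.08694.

Bopp, G.~P., Shaby, B.~A. and Huser, R. (2021). A hierarchical max-infinitely divisible spatial model for extreme precipitation. \emph{J. Amer. Statist. Assoc.} 116, 93--106.

Boulin, A. and B\"ucher, A. (2026). Dimension reduction in multivariate extremes via latent linear factor models. arXiv:2602.23143.

Corradini, M. and Strokorb, K. (2022). Stochastic ordering in multivariate extremes. arXiv:2209.02039.

Falk, M. and Zott, M. (2017). On generalized max-linear models in max-stable random fields. arXiv:1703.03472.

Fleming, W.~H. and McEneaney, W.~M. (2000). A max-plus-based algorithm for a Hamilton--Jacobi--Bellman equation of nonlinear filtering. \emph{SIAM J. Control Optim.} 38, 683--710.

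Foug\`eres, A.-L., Mercadier, C. and Nolan, J.~P. (2013). Dense classes of multivariate extreme value distributions. \emph{J. Multivariate Anal.} 116, 109--129.

Gaubert, S., McEneaney, W. and Qu, Z. (2011). Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. arXiv:1109.5241.

Hashorva, E. (2025). Kolmogorov and Wasserstein distances between max-stable distributions. arXiv:2510.18094.

Hundrieser, S., Staudt, T. and Munk, A. (2024). Empirical optimal transport between different measures adapts to lower complexity. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 60, 824--846.

Johnson, W.~B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 189--206.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.} 37, 2042--2065.

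Lenstra, J.~K., Shmoys, D.~B. and Tardos, \'E. (1990). Approximation algorithms for scheduling unrelated parallel machines. \emph{Math. Program.} 46, 259--271.

Ma, X., Zhang, L. and Wikle, C.~K. (2025). Modeling spatio-temporal extremes via conditional variational autoencoders. arXiv:2512.06348.

Molchan, G.~M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. \emph{Comm. Math. Phys.} 205, 97--111.

Reich, B.~J. and Shaby, B.~A. (2012). A hierarchical max-stable spatial model for extreme precipitation. \emph{Ann. Appl. Stat.} 6, 1430--1451.

Zhang, L., Ma, X., Wikle, C.~K. and Huser, R. (2023). Flexible and efficient emulation of spatial extremes processes via variational autoencoders. arXiv:2307.08079.
\par}

\appendix
\numberwithin{equation}{section}
\section{Technical details}\label{sec:proofs}

\subsection{Properties of the target processes}
We use two standard Gaussian facts (see Adler and Taylor, 2007).

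First, let $q\ge2$, and let a continuous centered Gaussian field on $\cS$ have variances at most $\sigma^2$ and variogram at most $\sigma^2(q|s-t|)^\gamma$. By Dudley's bound and the Borell--TIS inequality, its supremum norm is at most $C_{\gamma,b}\,\sigma\sqrt{\log q}$ with probability at least $1-q^{-b}$, for any fixed $b>0$. The supremum of $|V|$ over a compact set also has all exponential moments.

Second, if $\phi$ has finite Cameron--Martin norm $\|\phi\|$, then $V+\phi$ and $V$ have equivalent laws, at total variation distance at most $\|\phi\|$. H\"older's inequality, applied to the density, gives
\begin{equation}\label{eq:CM}
\Pr(V+\phi\in F)\le\Pr(V\in F)^{1-1/p}\exp\{(p-1)\|\phi\|^2/2\},\qquad p>1.
\end{equation}
For $0<a\le1$, let $\phi_{t,a}(s)=\exp(-|s-t|^2/a^2)$. In case (BR), subtract its value at $0$. By \eqref{eq:spec},
\begin{equation}\label{eq:bump}
\|\phi_{t,a}\|^2\le Ca^{2d}\int e^{-a^2|\xi|^2/2}f(\xi)^{-1}d\xi\le Ca^{-2\nu}.
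\end{equation}

Call $v:\cS\to\R$ \emph{$(\ell,\eta)$-regular} if for every $s\in\cS$ there is $p\in\R^d$ with $|p|\le\eta/\ell^2$ and
\begin{equation}\label{eq:regular}
v(t)\ge v(s)+p\cdot(t-s)-\eta\bigl(1+|t-s|^2/\ell^2\bigr),\qquad t\in\cS .
\end{equation}
This property is preserved by adding constants and by taking pointwise maxima that are attained.

\begin{lemma}\label{lem:regular}
There is $C_0$ with the following property. Let $q\ge2$, $1/q\le\ell\le1$ and $\eta=C_0\ell^\beta\log q$. Then $V$ is $(\ell,\eta)$-regular outside an event of probability at most $q^{-8}$, and $T$ is $(\ell,\eta)$-regular outside an event of probability at most $Cq^{-2}$.
\end{lemma}

\begin{proof}
Write $G=G^{\rm lo}+G^{\rm hi}$, with independent parts carrying the frequencies $|\xi|\le1/\ell$ and $|\xi|>1/\ell$. Split $V$ in the same way. By Taylor's theorem with $p=\nabla V^{\rm lo}(s)$, the field $V$ is $(\ell,\eta)$-regular whenever
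\begin{equation}\label{eq:norms}
2\|V^{\rm hi}\|_\infty+\ell^2\bigl(\|\nabla V^{\rm lo}\|_\infty+\|\nabla^2V^{\rm lo}\|_\infty\bigr)\le\eta .
\end{equation}
Let $\gamma=\min(\nu,1)$. Assumption \eqref{eq:spec} gives
\[
\int_{|\xi|>1/\ell}(\ell|\xi|)^\gamma f\le C\ell^{2\nu},\qquad
\ell^4\int_{|\xi|\le1/\ell}(|\xi|^2+|\xi|^4)f\le C\ell^{2\beta}\log q .
\]
Also $|e^{iz}-1|^2\le4|z|^\gamma$. Hence the first Gaussian fact applies, with $\sigma^2=C\ell^{2\beta}\log q$, to $G^{\rm hi}$ and to $\ell^2$ times each first or second derivative of $G^{\rm lo}$. In case (BR), the variance terms add at most
\[
C\int_{|\xi|>1/\ell}f+C\ell^2\int_{|\xi|\le1/\ell}|\xi|^2f\le C\ell^\beta
\]
to the left side of \eqref{eq:norms}. This proves the claim for $V$, and for $T$ in case (G).

In case (BR), let $U_1$ be the largest Poisson point. Then $T\ge U_1+V_1$ and $\E e^{-U_1}=1$. Markov's inequality gives $\Pr(\min_\cS T<-2\log q)\le Cq^{-2}$. Next, consider the indices $i$ for which $V_i$ violates \eqref{eq:norms} and $U_i+\max_\cS V_i\ge-2\log q$. By the Cauchy--Schwarz inequality, their expected number is
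\[
q^2\,\E\bigl[e^{\max_\cS V};\ \eqref{eq:norms}\text{ fails}\bigr]\le Cq^{-2}.
\]
So with probability at least $1-Cq^{-2}$, every function $U_i+V_i$ that attains $T$ somewhere in $\cS$ is regular.
\end{proof}

\begin{lemma}\label{lem:anti}
For compact $F\subset\cS$, continuous $x:F\to\R$ and $\eta>0$,
\[
\Pr(T\le x+\eta\text{ on }F)\le\Pr(T\le x\text{ on }F)+C\eta .
\]
\end{lemma}

\begin{proof}
In case (BR), the left side has the form $\exp(-\theta e^{-\eta})$, whose derivative in $\eta$ is at most $1/e$. In case (G), the function $\phi=e^d\phi_{0,1}$ is at least $1$ on $\cS$. The left side is therefore at most $\Pr(G-\eta\phi\le x\text{ on }F)$, and the total variation bound applies.
\end{proof}

The next lemma shows that isolated exceedances are not too rare. Its first step locates a maximum by a pigeonhole argument, in the spirit of Molchan (1999).

\begin{lemma}\label{lem:isolated}
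For every sufficiently small $\delta>0$ there is a level $x$, equal to $0$ in case (BR), such that for all $t\in\R^d$,
\[
\Pr\Bigl\{\max_{|s-t|\le\delta}T(s)>x\ge\max_{2\delta\le|s-t|\le\sqrt d}T(s)\Bigr\}\ge\frac{c\,\delta^{d+\beta}}{\sqrt{\log(1/\delta)}} .
\]
\end{lemma}

\begin{proof}
By stationarity, it suffices to treat one point $t$. Let $H$ be the closed ball of radius $1+\sqrt d$ about $0$. For large $z$, the maximum of $V+z\phi_{0,1}$ over $H$ lies in the unit ball with positive probability. By equivalence of laws, the same holds for $V$. Fix $b$ so that this remains true when we also require $|\max_HV|\le b$.

Cover the unit ball by $C\delta^{-d}$ balls of radius $\delta$ with centers in it. For a center $t$, let $M$ and $M'$ be the maxima of $V$ over the ball and the annulus in the statement. Both sets lie in $H$. For some center $t$, therefore,
\[
\Pr(M\ge M',\ |M|\le b)\ge c\delta^d .
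\]

Put $p=\log(1/\delta)\ge2$. Let $a=\delta$ if $\nu\le2$, and $a=1$ otherwise. By \eqref{eq:bump}, the function $\phi=ca^\nu p^{-1/2}\phi_{t,a}$ satisfies $\|\phi\|^2\le1/p$ and $|\phi|\le1$ for small $c$. Its minimum over the ball exceeds its maximum over the annulus by
\[
ca^\nu p^{-1/2}\bigl(e^{-\delta^2/a^2}-e^{-4\delta^2/a^2}\bigr)\ \ge\ \lambda:=c'\delta^\beta p^{-1/2},
\]
where $c'>0$ is a constant and $\lambda\le1$. Let $F$ be the set of paths with $M\ge M'+\lambda$ and $|M|\le b+1$. Then $\Pr(V+\phi\in F)\ge c\delta^d$. Since $\delta^{d/(p-1)}\ge e^{-2d}$, inequality \eqref{eq:CM} gives $\Pr(V\in F)\ge c\delta^d$.

In case (G), we have $\int_{-b-2}^{b+1}\Pr(M>x\ge M')\,dx\ge\lambda\Pr(V\in F)$, so some $x$ satisfies the claim. In case (BR), the required probability at $x=0$ is
\[
\exp(-\E e^{M'})-\exp(-\E e^{\max(M,M')})\ge c\,\E(e^M-e^{M'})_+\ge c\lambda\Pr(V\in F).\qedhere
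\]
\end{proof}

\subsection{Construction of the two sets of sites}
The following lemma uses rounding at a vertex of a linear program, as in Lenstra et al.\ (1990). Inequalities between vectors hold coordinatewise.

\begin{lemma}\label{lem:exchange}
Let $\cJ$ be the disjoint union of sets $\cJ_1,\dots,\cJ_N$, each of size $L$. Let $u_j,v_j\in[0,\infty)^D$ satisfy $\sum_{\cJ}u_j\le2\sum_{\cJ}v_j$. There are a set $I\subset\{1,\dots,N\}$ with $|I|\le D+2N/L$ and elements $j_i\in\cJ_i$, $i\notin I$, such that
\[
\sum_{i\notin I}u_{j_i}\le\sum_{i\in I}\sum_{j\in\cJ_i}v_j .
\]
\end{lemma}

\begin{proof}
Minimize $\sum_ip_i$ over nonnegative $(p_i)_{i\le N}$ and $(q_j)_{j\in\cJ}$, subject to
\[
p_i+\sum_{j\in\cJ_i}q_j=1\quad(i\le N),\qquad
\sum_{j\in\cJ}q_ju_j\le\sum_ip_i\sum_{j\in\cJ_i}v_j .
\]
The point $p_i=2/(L+2)$, $q_j=1/(L+2)$ is feasible, so the minimum is at most $2N/L$. There are $N+D$ constraints besides nonnegativity. Hence an optimal vertex has at most $N+D$ positive coordinates.

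Each group $(p_i,(q_j)_{j\in\cJ_i})$ has at least one positive coordinate, so at most $D$ groups have more than one. Let $I$ consist of these groups and of those with $p_i=1$. Then $|I|\le D+2N/L$. For $i\notin I$, we have $p_i=0$ and $q_{j_i}=1$ for a single $j_i\in\cJ_i$. The vector constraint now gives the claim.
\end{proof}

\begin{proposition}\label{prop:pair}
Let $D$ be admissible. There are a set of sites $\cJ$ and a level $x$, equal to $0$ in case (BR), with the following property. For any $u_j,v_j\in[0,\infty)^D$ with $\sum_\cJ u_j\le2\sum_\cJ v_j$, there are sets of sites $A$ and $B$, which agree outside $\cJ$, such that
\begin{gather}
\sum_{j\in B\setminus A}u_j\le\sum_{j\in A\setminus B}v_j,\label{eq:dominate}\\
\Pr(T\le x\text{ on }A)-\Pr(T\le x\text{ on }B)\ge c\,\varepsilon_D.\label{eq:gap}
\end{gather}
\end{proposition}

\begin{proof}
\emph{The sets.} Take $\delta=cD^{-1/d}$, with $c$ so small that $[1/4,3/4]^d$ contains $4D$ points at mutual distances at least $6\delta$. Call them centers. Let $x$ be the level from Lemma~\ref{lem:isolated}, and put
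\[
h=1/\lceil\delta^{-1}(\log D)^{2/\beta}\rceil,\qquad L=\lceil h^{-d}/D\rceil .
\]
As $D\ge C_*$, we have $\sqrt d\,h<\delta$ and $2\delta+h<1/4$. Partition $\cS$ into cubes of side $h$. Admissibility gives $nh^d\ge cC_*(\log D)^{2d/\beta}$, while $L\le C(\log D)^{2d/\beta}$. So for large $C_*$, every cube contains at least $L+1$ sites.

Call a cube inner if it does not touch the boundary of $\cS$. The closures of the inner cubes fill $\cS'=[h,1-h]^d$. In the $i$th inner cube, choose a set $\cJ_i$ of $L$ sites and one further spare site. Put $\cJ=\bigcup_i\cJ_i$. Given $u_j$ and $v_j$, Lemma~\ref{lem:exchange} provides $I$ and $(j_i)$ with $|I|\le3D$. Let $F$ consist of all sites in the boundary cubes, together with the spare sites of the cubes in $I$. Define
\[
A=F\cup\bigcup_{i\in I}\cJ_i,\qquad B=F\cup\{j_i:i\notin I\}.
\]
Then \eqref{eq:dominate} holds, and $B$ has a site in every cube.

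\emph{The set $A$ misses exceedances.} Consider the balls of radius $2\delta$ about the centers. Each cube in $I$ meets at most one of them, and the boundary cubes meet none. Hence at least $D$ of these balls are disjoint from $A$.

For the corresponding centers, the events in Lemma~\ref{lem:isolated} are pairwise disjoint, because the $\delta$-ball about one center lies in the annulus about any other. On each event, $T\le x$ on $A$ and $T>x$ somewhere in $\cS'$. Thus
\begin{equation}\label{eq:miss}
\Pr(T\le x\text{ on }A)-\Pr(T\le x\text{ on }A\cup\cS')\ge\frac{cD\delta^{d+\beta}}{\sqrt{\log(1/\delta)}}\ge c\,\varepsilon_D .
\end{equation}

\emph{The set $B$ misses few.} Put $\eta=C_0h^\beta\log(1/h)$, and suppose that $T$ is $(h,\eta)$-regular. Take $s\in\cS'$, with slope $p$ as in \eqref{eq:regular}. Choose an inner cube whose closure contains $s$. Shift it by $h$ in each coordinate where $p$ is nonnegative, and by $-h$ in the others. The result is a cube of the partition, so it contains a site $t\in B$. This site satisfies $p\cdot(t-s)\ge0$ and $|t-s|^2\le4dh^2$. Hence $T(s)\le T(t)+(1+4d)\eta$.

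Since $A\setminus\cS'\subset B$, it follows that $\max_{A\cup\cS'}T\le\max_BT+(1+4d)\eta$. Lemma~\ref{lem:regular} with $q=1/h$ and Lemma~\ref{lem:anti} now give
\[
\Pr(T\le x\text{ on }B)-\Pr(T\le x\text{ on }A\cup\cS')\le C\eta+Ch^2\le CD^{-\beta/d}/\log D .
\]
For large $C_*$, this is at most half of the right side of \eqref{eq:miss}. Subtracting proves \eqref{eq:gap}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:variants}}\label{sec:proofmain}
\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:pair} with $D=K$ and $u_j=v_j=y_jw_j$, where $y_j=1/g_j^{-1}(x)$. By \eqref{eq:laplace} and \eqref{eq:dominate},
\begin{equation}\label{eq:wrong}
\Pr(X\le x\text{ on }A)\le\Pr(X\le x\text{ on }B).
\end{equation}
Comparing with \eqref{eq:gap}, we see that $A$ or $B$ satisfies \eqref{eq:witness}. Letting the thresholds at the other sites tend to infinity gives $\rho(X)\ge c\,\varepsilon_K$.

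In case (BR), take any $x\ge0$ and define $y_j$ from this level. Then \eqref{eq:wrong} still holds. Write $\theta(A)=\E\max_Ae^V$, which is at most $C$. Inequality \eqref{eq:gap}, at level $0$, gives $\theta(B)-\theta(A)\ge c\,\varepsilon_K$. Hence
\[
\exp\{-e^{-x}\theta(A)\}-\exp\{-e^{-x}\theta(B)\}\ge ce^{-x}\varepsilon_K,
\]
and we conclude as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
Take $x$ and $\cJ$ from Proposition~\ref{prop:pair}, and let $y_j=1/g_j^{-1}(x)$. It suffices to choose $u_j$ and $v_j$ so that \eqref{eq:dominate} implies \eqref{eq:wrong}.

(a) Let $p_i=1+i/\log_2(2/\omega_-)$. Index the coordinates by $k\le K$ and $0\le i<D/K$, and put
\[
u_j^{(k,i)}=y_j\omega_{kj}^{p_i},\qquad v_j^{(k,i)}=y_j\omega_{kj}^{p_{i+1}}.
\]
Then $u_j\le2v_j$. Any $p\in[1,1/\alpha_-]$ lies in some interval $[p_i,p_{i+1}]$, and $\omega_{kj}^p$ is nonincreasing in $p$. So \eqref{eq:dominate} gives $\sum_By_j\omega_{kj}^p\le\sum_Ay_j\omega_{kj}^p$ for all $k$ and all such $p$. Conditioning on $Z$ proves \eqref{eq:wrong}.

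(b) For each $k$, order $\cJ$ by decreasing $a_{kj}y_j$. For $0\le i\le\lfloor\log_2n\rfloor$, let $u_j^{(k,i)}$ indicate that $j$ is among the first $2^{i+1}$ sites, and let $v_j^{(k,i)}$ indicate that it is among the first $2^i$. Then $\sum_\cJ u_j\le2\sum_\cJ v_j$.

By \eqref{eq:dominate}, every initial segment of the $k$th order contains at least as many sites of $A\setminus B$ as of $B\setminus A$. Match these sites in order, and fix the sites of $A\cap B$. This gives an injection from $B$ to $A$ that does not decrease $a_{kj}y_j$. As the $\epsilon_j$ are i.i.d., we get $\E\max_Ba_{kj}y_j\epsilon_j\le\E\max_Aa_{kj}y_j\epsilon_j$. Summing over $k$ proves \eqref{eq:wrong}.
\end{proof}

For the upper bound we use the max-plus projection. Given $\ell\le1$ and $\eta>0$, put $\kappa=\eta/\ell^2$. Let $\{t_k\}$ be an $\ell$-net of $[-1,2]^d$ with at most $C\ell^{-d}$ points. Define
\[
b_k(s)=-2\kappa|s-t_k|^2,\qquad z_k(v)=\inf_\cS(v-b_k),\qquad \Pi v=\max_k\{z_k(v)+b_k\}.
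\]

\begin{lemma}\label{lem:maxplus}
If $v$ is $(\ell,\eta)$-regular, then $v-5\eta\le\Pi v\le v$ on $\cS$.
\end{lemma}

\begin{proof}
The upper inequality holds by definition. Given $s$ and its slope $p$, choose $t_k$ within distance $\ell$ of $s+p/(4\kappa)$, which lies in $[-1,2]^d$. For $t\in\cS$ and $e=t-s$,
\[
b_k(t)-b_k(s)\le-2\kappa|e|^2+p\cdot e+4\kappa\ell|e|.
\]
With \eqref{eq:regular}, this gives $(v-b_k)(t)-(v-b_k)(s)\ge-\eta+\kappa|e|^2-4\kappa\ell|e|\ge-5\eta$. Take the infimum over $t$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take $\ell=CK^{-1/d}$, so that the net has at most $K$ points, and $\eta=C_0\ell^\beta\log K$. For $\alpha>0$, and with $T$ independent of $(E_j)$, put
\[
w_{kj}=e^{b_k(s_j)/\alpha},\qquad Z_k=e^{z_k(T)/\alpha},\qquad g_j=\alpha\log .
\]
As $\alpha\to0$, each $X_j$ converges almost surely to $\Pi T(s_j)$. By Lemmas~\ref{lem:regular} and~\ref{lem:maxplus}, for small $\alpha$ we have $\max_j|X_j-T(s_j)|\le6\eta$ with probability at least $1-CK^{-2}$. Lemma~\ref{lem:anti} then gives $\rho(X)\le C\eta+CK^{-2}\le CK^{-\beta/d}\log K$.
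\end{proof}

\subsection{Proof of Theorem~\ref{thm:indep}}\label{sec:proofindep}
We sample $K$ storm profiles and bound the resulting empirical process. The entropy step resembles the treatment of $c$-transforms in empirical optimal transport (Hundrieser et al., 2024).

\begin{proof}
\emph{Sampling.} Let $\ell$ range over $1,1/2,\dots,\ell_0$, where $K^{-1/d}\le\ell_0<2K^{-1/d}$. Put $\eta_\ell=C_0\ell^\beta\log K$. By Lemma~\ref{lem:regular}, there is an event $\mathcal R$ on which $V$ is $(\ell,\eta_\ell)$-regular for all these $\ell$, with $\E[e^{\max_\cS V};\mathcal R^c]\le CK^{-3}$.

Let $\theta=\E[e^{\max_\cS V};\mathcal R]\le C$. Draw $W_1,\dots,W_K$ independently from the law of $W=e^{V-\max_\cS V}$ under the probability measure $\theta^{-1}e^{\max_\cS V}\mathbf 1_{\mathcal R}\,d\Pr$. Define
\[
F_y(W)=\max_jy_jW(s_j),\qquad\widehat\Psi(y)=\frac\theta K\sum_{k=1}^KF_y(W_k),\qquad
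\Delta=\sup_{y\in[0,1]^n}|\widehat\Psi(y)-\Psi(y)|.
\]
For $y\in[0,1]^n$, the bias of $\widehat\Psi(y)$ is at most $CK^{-3}$.

\emph{Entropy.} Fix $\ell$, and apply Lemma~\ref{lem:maxplus} to $\log W$. We can write $e^{\Pi\log W}=\max_i\zeta_i(W)\bar b_i$, where $\bar b_i=\exp(b_i-\max_\cS b_i)$ and there are at most $C\ell^{-d}$ terms. Since $e^{\Pi\log W}\le W\le1$, we have $0\le\zeta_i(W)\le1$ and $0\le W-e^{\Pi\log W}\le5\eta_\ell$. So for $y\in[0,1]^n$, the function $F_y(W)$ is uniformly within $5\eta_\ell$ of
\[
\max_iy_i'\zeta_i(W),\qquad\text{where } y_i'=\max_jy_j\bar b_i(s_j)\in[0,1].
\]
Round each $y_i'$ down to a multiple of $\eta_\ell$. This gives a uniform $6\eta_\ell$-net of $\{F_y\}$ whose cardinality has logarithm at most $C\ell^{-d}\log K$.

Chain through these nets, using Hoeffding's inequality and a union bound at each level. We obtain
\[
\E\Delta\le C\eta_{\ell_0}+CK^{-1/2}\sum_\ell\eta_\ell\,(\ell^{-d}\log K)^{1/2}\le CK^{-\beta/d}(\log K)^{5/2}.
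\]
The last step uses $2\beta\le d$, so that each of the $O(\log K)$ terms is at most the term at $\ell_0$.

Define $\Delta_2\le\Delta$ by restricting the supremum to vectors $y$ with at most two nonzero coordinates. Rounding these coordinates to multiples of $1/K$ leaves at most $n^2(K+1)^2$ functions. Hence $\E\Delta_2\le C(\log n/K)^{1/2}$. By Markov's inequality, we can fix a sample for which $\Delta$ and $\Delta_2$ are both at most three times these bounds. As $K\ge C_*$, we have $\Delta\le1/2$.

\emph{The emulator.} Let $\mu_j=(\theta/K)\sum_kW_k(s_j)$, so that $|\mu_j-1|\le\Delta_2$. Put
\[
\omega_{kj}=\frac{\theta W_k(s_j)}{K\mu_j},\qquad\alpha=\frac1{K\log n},\qquad w_{kj}=\omega_{kj}^{1/\alpha},\qquad g_j=\alpha\log .
\]
Take independent $Z_k$ with $\E e^{-zZ_k}=e^{-z^\alpha}$. Then $X$ has distribution function $\exp\{-\Psi_X(y)\}$, where $y_j=e^{-x_j}$ and
\[
\Psi_X(y)=\sum_k\Bigl\{\sum_j(\omega_{kj}y_j)^{1/\alpha}\Bigr\}^\alpha .
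\]
Its margins are standard Gumbel, because $\sum_k\omega_{kj}=1$. Moreover, $\widehat\Psi(y/\mu)\le\Psi_X(y)\le n^\alpha\widehat\Psi(y/\mu)$. Homogeneity and \eqref{eq:Psi} give $|\log(\Psi_X/\Psi)|\le C\Delta+1/K$. For pairs of sites, the same holds with $\Delta_2$. The bound on $\rho(X)$ now follows from
\begin{equation}\label{eq:loglip}
|e^{-a}-e^{-b}|\le|\log(a/b)|,\qquad a,b>0 .
\end{equation}

A max-stable pair with extremal coefficient $\vartheta\in[1,2]$ has $\chi(u)=(1-2u+u^\vartheta)/(1-u)$. This is $1$-Lipschitz in $\vartheta$, which proves the bound on $\chi$. Finally, $\chi^T_{ij}(u)\ge2-\vartheta^T_{ij}\ge c$, because the variogram is bounded on $\cS$. The square root in the definition of $\mathrm{ARE}(u)$ therefore preserves the bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:escape}}\label{sec:proofescape}
For a centered Gaussian vector, the function $\Psi$ in \eqref{eq:Psi} does not decrease when the variogram increases entrywise (Corradini and Strokorb, 2022, Theorem 4.7). We recall the reason, which also covers singular covariances. Let $F(v)=\{\sum_j(y_je^{v_j})^p\}^{1/p}$ with $p>1$, and let $\pi_j=(y_je^{v_j}/F)^p$. Interpolate linearly between two covariance matrices with variograms $\Gamma$ and $\Gamma'$. Gaussian integration by parts shows that $\E F(V)$ has derivative $\frac{p-1}4\E[F\sum_{i,j}\pi_i\pi_j(\Gamma'_{ij}-\Gamma_{ij})]$. Now let $p\to\infty$.

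\begin{proof}
Put $J=\lceil C_1\log K\rceil$ and $r=\lfloor K/J\rfloor-1$, with $C_1$ chosen below. We may assume $K\ge C_2(\log n)^2$ for a large $C_2$. Otherwise the asserted bound exceeds $1$ once $C$ is large enough.

\emph{Kriging.} Take $\ell=Cr^{-1/d}$ and an integer $b>\nu$. Split $G$ at frequency $1/\ell$, as in Lemma~\ref{lem:regular}. The derivatives of $G^{\rm lo}$ of order less than $b$, on an $\ell$-net of $\cS$, span a space of dimension at most $r/2$. Write $G=P+R$, where $P$ is the projection onto this space and $R$ is independent of $P$. Taylor's theorem gives
\[
\Var R(s)\le C\int_{|\xi|>1/\ell}f+C\ell^{2b}\int_{|\xi|\le1/\ell}|\xi|^{2b}f\le\sigma^2:=Cr^{-2\nu/d}.
\]
Both $P$ and $R$ are conditional expectations of $G$. By Jensen's inequality, the exponential moments of their supremum norms are at most those of $G$.

\emph{Random projection.} Let $\varepsilon=C(\log n/r)^{1/2}$, which is at most $1/2$ for large $C_2$. By the lemma of Johnson and Lindenstrauss (1984), any $n+1$ points of a Hilbert space map linearly into $\R^{\lfloor r/2\rfloor}$ with squared distances preserved within factors $1\pm\varepsilon$. Apply it to $0,R(s_1),\dots,R(s_n)$. Let $R'$ be the corresponding centered Gaussian vector, taken independent of $P$.

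Then $G'_j=P(s_j)+R'_j$ has the form $a_j\cdot N$, with $N$ standard normal in $\R^r$ and $|a_j|\le C$. Its variogram lies between those of $G^\pm=P+\sqrt{1\pm\varepsilon}\,R$. With the corresponding notation for $V$ and $\Psi$, we get $\Psi^-\le\Psi'\le\Psi^+$.

The $L^2$ norm of $\max_j|V^\pm(s_j)-V(s_j)|$ is at most $C\varepsilon\sigma\sqrt{\log n}$. The Cauchy--Schwarz inequality therefore gives
\[
|\Psi'(y)-\Psi(y)|\le Cr^{-\nu/d-1/2}(\log n)\max_jy_j .
\]
Both functions are at least $\max_jy_j$. By \eqref{eq:loglip}, the vector $T'_j=\max_i(U_i+a_j\cdot N_i-|a_j|^2/2)$, built from independent copies $N_i$ of $N$, satisfies $\rho(T')\le Cr^{-\nu/d-1/2}\log n$.

\emph{Truncation.} We have $\E\max_je^{V'_j}\le\Psi^+(1,\dots,1)\le C$. Jensen's inequality and the symmetry of $G'$ then give $\E\max_jG'_j\le C$ and $\E\min_je^{V'_j}\ge c$. These constants do not depend on $C_1$.

Let $z=C_3\log K$. The number of storms $U_i+V'_i$ whose maximum exceeds $-\log z$ is Poisson with mean at most $Cz$. The number whose minimum exceeds $-\log z$ is Poisson with mean at least $cz$. Choose $C_3$, and then $C_1$, large. With probability at least $1-K^{-\nu/d-1}$, the first number is at most $J$ and the second is positive. On that event, $T'$ is determined by the $J$ storms with the largest maxima.

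Use the pairs $(U_i,N_i)$ of those $J$ storms as the latent variables. Since $r\ge cK/\log K$ and $K\le n$, the asserted bound follows.
\end{proof}

\end{document}
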